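# Sharp Convergence Rates in Extended Kalman Filter-Based Training of Recurrent Neural Networks Under a Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies extended Kalman filter training of a twice continuously differentiable recurrent network over repeated passes through a finite data sequence, with the network state corrected after each weight update. The process noise covariance Q may be any bounded sequence that has a fixed positive lower bound at the end of each epoch. An adaption law for the measurement noise covariance R is developed that uses only the epoch number and the training error. The weights are proved to converge to an exact fit if they start near an exact fit around which a Polyak–Łojasiewicz inequality holds, or if they remain well inside a region where this inequality and smoothness bounds hold uniformly. No bound on the linearization residual or on the error covariance is assumed, and the Jacobian need not have full rank. For constant isotropic Q, the asymptotic rate is geometric and depends on the square root of the condition number. In the worst case, no R adaption law improves its exponent by more than a constant factor. When Q is also adapted, the convergence has order two, which is again best possible in the worst case.**

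***Index Terms*— Adaptive training algorithm, convergence rate, extended Kalman filter, Polyak–Łojasiewicz inequality, recurrent neural network.**

## I. Introduction

The weights of a recurrent neural network (RNN) can be regarded as the state of a dynamical system and estimated by an extended Kalman filter (EKF) [2], [3]. The covariances $R$ and $Q$ of the measurement and process noise are then design parameters. They determine whether the weights settle and how fast.

Building on the dead-zone filter of Rubio and Yu [4], Wang and Huang [1, Theorem 1] proposed an $R$ adaption law for networks with several outputs. Its purpose is to make a Lyapunov function decrease at the steps where the output error is large. Their argument postulates a bound on the linearization residual by treating that residual as Gaussian noise. It gives neither convergence of the weights nor a rate. They left open how to adapt $R$ for both convergence and speed, and how $R$ and $Q$ interact.

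Other analyses need strong hypotheses or reach weaker conclusions. Vural, Ergüt, and Kozat [5] adapt to an unknown residual bound and show that the errors enter a band, provided the covariance stays bounded. Bertsekas [6] analyzed the EKF as an incremental Gauss–Newton method, and linear rates are known for variants with a step size [7], [8], under full-rank conditions. Massé and Ollivier [9] prove local convergence of online recurrent algorithms at optima with a positive definite Hessian. A recent global analysis [10] assumes strong convexity and a bounded covariance. Zhou *et al.* [11] reach order two per pass, but their method replaces the EKF by one that stores the Jacobian of every pattern, and it needs full column rank. A network with redundant weights has neither full column rank nor a positive definite Hessian at an exact fit.

The aim of this paper is to prove convergence of the weights without these hypotheses and to find the best attainable speed. Throughout, a smooth network is trained in epochs with a first-order state correction, and $Q$ is bounded and has a fixed positive lower bound at the end of each epoch. The hypothesis on the training error is a Polyak–Łojasiewicz (PL) inequality. There are three results.

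1) An $R$ adaption law makes the weights converge to an exact fit, either from a start near an exact fit with the PL property or whenever they remain well inside a uniformly smooth PL region. Let $\sigma$ be the PL constant and $G$ the Jacobian bound near the limit. For $Q=qI$, the asymptotic factor per epoch is at most $\exp(-\sigma/(40G))$ (Theorem 1). The worst-case factor of fixed-step gradient descent is $1-\Theta(\sigma^2/G^2)$.

2) If, in addition, the process noise inside an epoch is at most proportional to the training error, the convergence has order two (Theorem 2).

3) Both rates are sharp in the worst case. For $Q=qI$ and $\sigma/G\le1/2$, no $R$ law guarantees a factor below $\exp(-5\sigma/G)$. No pair of $R$ and $Q$ laws guarantees an order above two (Theorem 3).

Section II introduces the model and the tools. Section III develops the adaption laws, and Section IV proves their sharpness. Section V treats a class of RNNs for which training converges from every initial weight. Section VI discusses the limits of the results.

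## II. Preliminary

### A. Convergence Study in EKF Training

The usual Lyapunov function is $(w-w^*)^TP^{-1}(w-w^*)$, where $P$ is the error covariance and $w^*$ is an optimal weight vector [1], [4]. Redundant weights cause two difficulties. The optimal weights form a possibly curved set, so that no single $w^*$ can be fixed in advance. Moreover, process noise can make $P$ grow without bound along this set.

This paper minimizes the Lyapunov function over all exact fits and shows that the minimum contracts over a window of epochs. Several ingredients are known. The least-squares form of the Kalman filter is classical [12], and it has been used for stability proofs, recently in [13]. The comparison of a minimizer with a cut-off copy of itself is borrowed from Caccioppoli's inequality for elliptic equations. Damping by the residual gives quadratic convergence without full rank in the batch Levenberg–Marquardt method [14], [15], and the range splitting in the proof of Theorem 2 is modeled on [15]. The square-root scaling of the steady-state Kalman gain is familiar in tracking [16], and square-root rates for randomized row-action methods are obtained with momentum in [17].

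*Notation 1:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\lambda_m$ and $\lambda_M$ are the smallest and largest eigenvalues. The closed ball of radius $\rho$ about $w$ is $\mathcal B(w,\rho)$.

### B. RNN Structure

The network has weights $w\in\mathbb R^p$ and a known initial state $x(0)$. On a training sequence of $N$ patterns, it evolves as

$$x(i;w)=f_i\big(x(i-1;w),w\big),\qquad 1\le i\le N. \tag{1}$$

The $i$th input is absorbed in $f_i$, which is twice continuously differentiable. A fixed matrix $\Gamma$ selects the output neurons. This covers the architecture of [1] with smooth activations. For targets $y^*(i)$, the output errors are

$$F_i(w)=\Gamma x(i;w)-y^*(i). \tag{2}$$

*Notation 2:* $F$ is the stack of $F_1,\dots,F_N$, and $J$ and $J_i$ are the Jacobians of $F$ and $F_i$. The training error is $E(w)=\|F(w)\|$, and $Z=\{w:F(w)=0\}$ is the set of exact fits.

*Definition 1:* An open set $\Omega$ is *regular*, with constant $\sigma>0$, if it satisfies the PL inequality

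$$\|J(w)^TF(w)\|\ge\sigma\|F(w)\|,\qquad w\in\Omega. \tag{3}$$

An exact fit is *regular* if it has a regular neighborhood.

An exact fit at which $J$ has full row rank or full column rank is regular, but neither condition is necessary. The first claim below is a local form of a standard fact [18].

*Lemma 1:* Let $\Omega$ be regular. If $\mathcal B(w,E(w)/\sigma)\subset\Omega$, then this ball contains an exact fit. At each $z\in Z\cap\Omega$, the nonzero singular values of $J(z)$ are at least $\sigma$.

*Proof:* Follow the flow $\dot v=-J(v)^TF(v)$ from $w$. While $v\in\Omega$ and $E>0$,

$$\dot E=-\|\dot v\|^2/E\le-\sigma\|\dot v\|\le-\sigma^2E.$$

The curve therefore has length at most $E(w)/\sigma$, stays in the ball, and converges to a point of $Z$.

Let $v$ be a unit right singular vector of $J(z)$ with singular value $s>0$. At $z+\epsilon v$, we have $\|F\|=\epsilon s+O(\epsilon^2)$ and $\|J^TF\|=\epsilon s^2+O(\epsilon^2)$. Letting $\epsilon\downarrow0$ in (3) gives $s\ge\sigma$. ■

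### C. EKF-Based Training Algorithm

Step $k=(t-1)N+i$ presents pattern $i$ in epoch $t\ge1$. With $P(1)\succ0$ and $R(k)=r(k)I$, the filter equations are those of [1, (7)–(9)]:

$$w(k+1)=w(k)-K(k)e(k) \tag{4}$$

$$K(k)=P(k)H(k)B(k)^{-1},\qquad B(k)=r(k)I+H(k)^TP(k)H(k) \tag{5}$$

$$P(k+1)=Q(k)+P^+(k),\qquad P^+(k)=[I-K(k)H(k)^T]P(k). \tag{6}$$

The matrix inversion lemma gives $P^+(k)^{-1}=P(k)^{-1}+H(k)H(k)^T/r(k)$ and $K(k)=P^+(k)H(k)/r(k)$.

The error $e(k)$ and the derivative $H(k)$ are computed by real-time recurrent learning [19]. Each epoch starts with $\tilde x=x(0)$ and $X=0$, and step $k$ computes

$$\begin{aligned}\hat x&=f_i(\tilde x,w(k)), & X&\leftarrow\partial_xf_i(\tilde x,w(k))X+\partial_wf_i(\tilde x,w(k)),\\ e(k)&=\Gamma\hat x-y^*(i), & H(k)^T&=\Gamma X.\end{aligned} \tag{7}$$

After the weight update, the state is corrected by

$$\tilde x\leftarrow\hat x+X\,[w(k+1)-w(k)]. \tag{8}$$

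*Remark 1:* The correction (8) is not used in [1]. It is the one that arises in the joint EKF on states and weights [20]. All results below also hold with exact evaluation, $e(k)=F_i(w(k))$ and $H(k)^T=J_i(w(k))$.

*Notation 3:* $w_t$ and $P_t$ are the values at the first step of epoch $t$, and $E_t=E(w_t)$. For a step $k$ of epoch $t$, $\delta_k$ is the maximum of $\|w(j)-w_t\|$ over the steps $j\le k$ of that epoch.

*Definition 2:* An open set $\Omega$ is *smooth*, with constant $L$, if two conditions hold. First, $\|J\|\le L$ and $J$ is $L$-Lipschitz on $\mathcal B(w,1)$ for each $w\in\Omega$. Second, whenever $w_t\in\Omega$ and $\delta_k\le1$,

$$\|e(k)-F_i(w(k))\|\le L\delta_k^2,\qquad \|H(k)^T-J_i(w(k))\|\le L\delta_k. \tag{9}$$

*Lemma 2:* Every bounded open set is smooth. If the first and second derivatives of all $f_i$ are bounded, then $\mathbb R^p$ is smooth.

The proof is given in the Appendix.

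*Assumption 1:* The matrices $Q(k)\succeq0$ may depend on the training history. There are constants $\omega>0$, $\beta\ge1$, and $q>0$ such that, with sums over the steps of any epoch $t$,

$$\sum_k\lambda_m(Q(k))\ge\omega,\qquad \sum_k\lambda_M(Q(k))\le\beta\omega,\qquad Q(tN)\succeq qI. \tag{10}$$

A constant $Q=qI$ satisfies (10) with $\beta=1$. After decreasing $q$ so that $P(1)\succeq qI$, we have

$$P_t\succeq qI,\qquad P^+(k)\preceq P(k)\preceq(\|P(1)\|+\beta\omega t)I\quad\text{for }k\le tN+1. \tag{11}$$

*Notation 4:* The linearized error, the Lyapunov function, and the normalized innovation are

$$\begin{aligned}\ell_k(v)&=e(k)+H(k)^T(v-w(k)),\\ V_k(v)&=(v-w(k))^TP(k)^{-1}(v-w(k)),\\ \Delta_k&=e(k)^TB(k)^{-1}e(k).\end{aligned} \tag{12}$$

If $w_t$ lies in a smooth set, then (9) and Taylor's formula give

$$\|\ell_k(v)-F_i(v)\|\le5LD^2\quad\text{whenever }\max\{\delta_k,\|v-w_t\|\}\le D\le1. \tag{13}$$

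A *path* on $[k_0,k_1]$ consists of points $v_k$ and controls $\nu_k$ with $v_{k+1}=v_k+Q(k)^{1/2}\nu_k$. Its *cost* is

$$V_{k_0}(v_{k_0})+\sum_{k=k_0}^{k_1-1}\left(\|\nu_k\|^2+\frac{\|\ell_k(v_k)\|^2}{r(k)}\right). \tag{14}$$

Here $\ell_k$, $r(k)$, and $Q(k)$ are frozen at the values produced by the actual run.

*Lemma 3 (cf. [12]):* The least cost of a path that ends at $v$ is

$$V_{k_1}(v)+\sum_{k=k_0}^{k_1-1}\Delta_k. \tag{15}$$

In particular, a cheapest path with a free end has cost $\sum\Delta_k$ and ends at $w(k_1)$.

*Proof:* Let $V_k^+(u)=(u-w(k+1))^TP^+(k)^{-1}(u-w(k+1))$. Completing the square gives

$$V_k(u)+\|\ell_k(u)\|^2/r(k)=V_k^+(u)+\Delta_k.$$

The minimum-norm solution of $[P^+(k)^{1/2},\,Q(k)^{1/2}]\,\xi=v-w(k+1)$ has squared norm $V_{k+1}(v)$. Hence

$$V_{k+1}(v)=\min\{V_k^+(u)+\|\nu\|^2:\ u+Q(k)^{1/2}\nu=v\}.$$

Induction on $k_1$ gives (15). ■

## III. Adaptive Training Algorithm Development

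### A. R Adaption Law

Fix any design constants $a,b>0$. Before epoch $t$, evaluate $E_t$ by one forward pass. Throughout that epoch, use $r(k)=r_t$, where

$$r_t=\begin{cases}aE_t, & E_t\le b\,t^{-4},\\ a\,t^{5/3}(1+E_t), & E_t>b\,t^{-4}.\end{cases} \tag{16}$$

If $E_t=0$, training stops and the weights are held constant. Thus the filter trusts the data while the error is below a polynomial envelope, and takes cautious steps otherwise.

*Theorem 1:* Let the network be trained by (4)–(8) and (16) under Assumption 1. The weights $w(k)$ converge to a regular exact fit $w_\infty$ in each of the following cases.

1) The initial weight is sufficiently close to a regular exact fit.

2) There are a smooth regular set $\Omega$ and a radius $\rho>0$ such that $\mathcal B(w_t,\rho)\subset\Omega$ for all large $t$. If $\mathbb R^p$ is smooth and regular, this holds for every initial weight.

In either case, let $\sigma$ and $G$ be any positive constants such that (3) and $\|J\|\le G$ hold near $w_\infty$. Then

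$$\limsup_{t\to\infty}\|w_t-w_\infty\|^{1/t}\le\exp\left(-\frac{\sigma}{40\beta G}\right). \tag{17}$$

The proof rests on a contraction property of the distance to $Z$ in the metric of the filter.

*Notation 5:* $U_t=\min_{z\in Z}(z-w_t)^TP_t^{-1}(z-w_t)$ and $\theta=1-1/(10\beta)$. For a smooth regular set, fix $A\ge1$ so large that

$$\sigma^2A^2\ge L^2+2a(A+2)^{5/3}/(\beta\omega).$$

The positive constants $C$ and $c$, and those implied by $O(\cdot)$, may change from line to line. They may depend on $L,\sigma,N,a,q,\omega,\beta$, and $P(1)$, but not on $t$.

*Lemma 4:* Let $\Omega$ be smooth and regular, and let $\rho>0$. There is $\epsilon>0$ with the following property. Suppose that $\mathcal B(w_t,\rho)\subset\Omega$ and $0<t^3\sqrt{U_t}\le\epsilon$. Let $T$ be either $\lceil At^{5/6}\rceil$ or a smaller positive integer such that

$$\sigma^2T^2\ge G^2+\frac{r_s}{\beta\omega},\qquad t\le s<t+T, \tag{18}$$

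where $G$ bounds $\|J\|$ on $\Omega$. Then there is an integer $t'\in(t,t+T]$ such that

$$U_{t'}\le\theta U_t,\qquad \|w(k)-w_t\|\le C\sqrt{tU_t} \tag{19}$$

for all $k$ from the first step of epoch $t$ to the first step of epoch $t'$.

*Proof:* Write $U=U_t$, $\eta=t^3\sqrt U$, and $d=\sqrt{tU}\le\eta$. Let $z\in Z$ attain $U$. Let $t'$ be the first index in $(t,t+T)$ with $U_{t'}\le\theta U$, and let $t'=t+T$ if there is none. Let $k_0$ and $k_1$ be the first steps of epochs $t$ and $t'$.

Since $T\le(A+1)t$, (11) gives $P(k)\preceq CtI$ on $[k_0,k_1]$. All points and balls used below lie within $O(d)$ of $w_t$. For small $\epsilon\le1$, they therefore lie in $\Omega$, and (13) applies.

*Step 1 (the residuals are negligible).* We show by induction that $V_k(z)\le2U$ on $[k_0,k_1]$. Suppose this holds up to some $k<k_1$. Then $z$ and all weights so far lie within $Cd$ of $w_t$.

Each epoch $s\ge t$ begun so far has $E_s\le Cd$. Lemma 1 and (11) give $\theta U\le U_s\le E_s^2/(\sigma^2q)$. Both branches of (16) satisfy $r_s\ge aE_s$, so $r_s\ge c\sqrt U$. By (13), any $z'\in Z$ within $O(d)$ of $w_t$ satisfies

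$$\sum_{j=k_0}^{k}\frac{\|\ell_j(z')\|^2}{r(j)}\le\frac{CTd^4}{\sqrt U}\le C\eta U. \tag{20}$$

Apply Lemma 3 to the constant path at $z$. This gives

$$V_{k+1}(z)+\sum_{j=k_0}^k\Delta_j\le(1+C\eta)U\le2U,$$

which closes the induction and proves the second part of (19). With $\Delta=\sum_{k_0\le k<k_1}\Delta_k$, it also gives

$$U_{t'}\le(1+C\eta)U-\Delta,\qquad \Delta\le2U. \tag{21}$$

If $t'<t+T$, the lemma follows. Assume from now on that $t'=t+T$. If $T=\lceil At^{5/6}\rceil$, then $E_s\le1$ gives $r_s\le2a((A+2)t)^{5/3}$, and (18) holds with $G=L$ by the choice of $A$. Thus (18) is available for either choice of $T$.

*Step 2 (the cheapest path stays near an exact fit).* Let $(v_k,\nu_k)$ be a cheapest path with a free end, so that its cost is $\Delta$. By (10) and the Cauchy–Schwarz inequality,

$$\|v_k-v_j\|\le\sqrt{\beta\omega T\Delta},\qquad k_0\le j,k\le k_1. \tag{22}$$

Since $V_{k_0}(v_{k_0})\le2U$, the whole path lies within $Cd$ of $w_t$.

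Some epoch $s$ contributes at most $\Delta/T$ to the sum in (14). Let $v^\circ$ be the point of the path at the first step of that epoch. For each step $k$ of the epoch, (13) and Taylor's formula give

$$F_i(v^\circ)=\ell_k(v_k)-J_i(z)(v_k-v^\circ)+O(d^2).$$

The stack of the vectors $J_i(z)(v_k-v^\circ)$ is a sum over the steps $j$ of the epoch. Its $j$th term is $J(z)Q(j)^{1/2}\nu_j$ with the blocks up to step $j$ set to zero. The stack therefore has norm at most $G(\beta\omega\sum_j\|\nu_j\|^2)^{1/2}$. The Cauchy–Schwarz inequality and (18) now yield

$$E(v^\circ)\le\sqrt{(r_s+\beta\omega G^2)\Delta/T}+Cd^2\le\sigma\sqrt{\beta\omega T\Delta}+Cd^2.$$

By Lemma 1 and (22), there is $z'\in Z$ such that

$$\|v_k-z'\|\le D:=2\sqrt{\beta\omega T\Delta}+Cd^2,\qquad k_0\le k\le k_1. \tag{23}$$

*Step 3 (the path is steered to $z'$).* Put $q_k=\lambda_m(Q(k))$ and $\Lambda=\sum_{k_0\le k<k_1}q_k\ge\omega T$. Define $\chi_{k_0}=1$ and $\chi_{k+1}=\chi_k-q_k/\Lambda$, so that $\chi_{k_1}=0$. The points $v_k'=z'+\chi_k(v_k-z')$ form a path from $v_{k_0}$ to $z'$, with controls

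$$\nu_k'=\chi_{k+1}\nu_k-\frac{q_k}{\Lambda}Q(k)^{-1/2}(v_k-z').$$

The second term is omitted when $q_k=0$. The squared norms of these second terms sum to at most $D^2/\Lambda$. Since $\ell_k$ is affine,

$$\ell_k(v_k')=\chi_k\ell_k(v_k)+(1-\chi_k)\ell_k(z').$$

By Minkowski's inequality, (20), and $d^2\le\sqrt{\eta U}$, the square root of the cost of the new path is at most

$$\sqrt\Delta+\frac{D}{\sqrt{\omega T}}+C\sqrt{\eta U}\le3\sqrt{\beta\Delta}+C\sqrt{\eta U}.$$

By Lemma 3, this cost is at least $U_{t'}+\Delta$. Using $\Delta\le2U$, we obtain

$$U_{t'}\le(9\beta-1)\Delta+C\sqrt\eta\,U. \tag{24}$$

Multiply the first inequality of (21) by $9\beta-1$ and add (24). The terms in $\Delta$ cancel, leaving

$$U_{t'}\le\left(1-\frac1{9\beta}+C\sqrt\eta\right)U.$$

For small $\epsilon$, the right side is at most $\theta U$. ■

*Proof of Theorem 1:*

*Step 1 (capture).* Let $\Omega$ be smooth and regular, and let $\mathcal B(w_\tau,\rho)\subset\Omega$. We claim that there is $\epsilon'>0$, independent of $\tau$, such that $\tau^3E_\tau\le\epsilon'$ has two consequences. The weights converge to a point of $Z\cap\Omega$, and $E_t$ decays faster than every power of $t$.

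Lemma 1 gives $U_\tau\le E_\tau^2/(\sigma^2q)$. Starting from $t_0=\tau$, apply Lemma 4 repeatedly with radius $\rho/2$ and $T=\lceil At_j^{5/6}\rceil$, and set $t_{j+1}=t'$. If some $U_{t_j}$ vanishes, training has stopped at an exact fit.

As long as the construction continues, $U_{t_j}\le\theta^jU_\tau$. Concavity gives $t_{j+1}^{1/6}\le t_j^{1/6}+A+1$, and hence $t_j\le\tau(1+(A+1)j)^6$. Consequently

$$\sup_jt_j^3\sqrt{U_{t_j}}\le C\tau^3E_\tau,\qquad \sum_j\sqrt{t_jU_{t_j}}\le C\sqrt\tau\,E_\tau. \tag{25}$$

For small $\epsilon'$, the first bound preserves the smallness hypothesis of Lemma 4. The second keeps all weights in $\mathcal B(w_\tau,\rho/2)$. The construction therefore continues, and $w(k)$ is a Cauchy sequence by (19) and (25).

For $t_j\le t\le t_{j+1}$, we have $E_t\le C\sqrt{t\theta^jU_\tau}$ and $j\ge c(t/\tau)^{1/6}-2$. This proves the claim.

Case 1) follows with $\tau=1$. Take for $\Omega$ a bounded regular neighborhood of the given exact fit, which is smooth by Lemma 2.

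*Step 2 (capture occurs in case 2).* If $E_t\le bt^{-4}$ infinitely often, then Step 1 applies at a large such $t$. Suppose instead that the second branch of (16) is used for all large $t$.

Fix a large $t$, and write $E=E_t$, $g=J(w_t)^TF(w_t)$, and $\gamma=t/r_t$. While $\delta_k\le1$, (9) gives

$$\|H(k)\|\le2L,\qquad \|e(k)-F_i(w_t)\|\le2L\delta_k,\qquad \|H(k)^T-J_i(w_t)\|\le2L\delta_k.$$

Since $K(k)=P^+(k)H(k)/r_t$, (11) gives $\|w(k+1)-w(k)\|\le C\gamma(E+\delta_k)$. By induction over the $N$ steps, all weights of the epoch, together with $w_{t+1}$, lie within

$$\delta:=C\gamma E\le Ct^{-2/3}\le1$$

of $w_t$. Also $\|P(k)-P^+(k)\|\le Ct^2/r_t$, so that $\|P^+(k)-P_t\|\le Ct^{1/3}$. Summing the updates gives

$$\begin{aligned}w_{t+1}-w_t&=-\frac{P_tg}{r_t}+O\left(\frac{t^{1/3}E}{r_t}+\gamma\delta(1+E)\right)\\&=-\frac{P_tg}{r_t}+O\left(\frac{t^{-4/3}E}{1+E}\right).\end{aligned}$$

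Taylor's formula gives $E_{t+1}^2\le E^2+2g^T(w_{t+1}-w_t)+C(1+E)\delta^2$. Since $\sigma E\le\|g\|\le LE$, it follows that

$$E_{t+1}^2\le\left(1+Ct^{-4/3}-\frac{2\sigma^2\lambda_m(P_t)}{r_t}\right)E_t^2. \tag{26}$$

The series $\sum t^{-4/3}$ converges. Hence $E_t$ is bounded, and so is $r_t/t^{5/3}$.

It remains to bound $P_t$ from below. The information form of (6) gives $P^+(tN)^{-1}\preceq P_t^{-1}+(4NL^2/r_t)I$. Therefore $P_t\succeq\mu I$ implies

$$P_{t+1}\succeq\left(\mu-4NL^2\mu^2/r_t+q\right)I.$$

Choose $c_0>0$ so small that $4NL^2c_0^2/a+c_0\le q$ and that $P_t\succeq c_0t^{5/6}I$ at one large index $t$. Since $(t+1)^{5/6}\le t^{5/6}+1$, this lower bound persists by induction.

Inequality (26) then gives $E_{t+1}^2\le(1-c_1t^{-5/6})E_t^2$ for some $c_1>0$ and all large $t$. Thus $E_t$ decays faster than every power of $t$, which contradicts $E_t>bt^{-4}$.

*Step 3 (the rate).* We may assume that training never stops, and then $\sigma\le G$. Take for $\Omega$ a small open ball about $w_\infty$ on which (3) and $\|J\|\le G$ hold. Set

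$$T=\lfloor G/\sigma\rfloor+1\le2G/\sigma.$$

By Step 1, eventually $r_t=aE_t\to0$, and $t^3\sqrt{U_t}\to0$. Since $\sigma T>G$, Lemma 4 applies with this fixed $T$ at every large $t$.

Starting from a large $t_0$, we obtain indices $t_j\le t_0+jT$ with $U_{t_j}\le\theta^jU_{t_0}$. Let $t_j\le t<t_{j+1}$, so that $(t-t_0)/T-1\le j\le t$. Summing (19) bounds $\|w_t-w_\infty\|$ by a fixed multiple of $\sqrt{j+1}\,\theta^{j/2}$. The left side of (17) is therefore at most

$$\theta^{1/(2T)}\le\exp\left(-\frac1{20\beta T}\right)\le\exp\left(-\frac\sigma{40\beta G}\right).\qquad■$$

*Corollary 1:* For any network (1), any data, and any initial weight, let training follow (4)–(8) and (16) under Assumption 1. Suppose that the sequence $w_t$ is bounded. Then either the weights converge to a regular exact fit at the rate (17), or they accumulate at a stationary point of $E^2$ that is not a regular exact fit.

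*Proof:* Suppose the second alternative fails. Each accumulation point of $w_t$ is then a regular exact fit or has $J^TF\ne0$. In both cases it has a bounded regular neighborhood. Finitely many such neighborhoods cover the compact set of accumulation points, and their union satisfies case 2) of Theorem 1. ■

Theorem 1 has three advantages over [1, Theorem 1]. The residual estimate (20) is proved from the network equations, whereas [1] postulates one. The conclusion is convergence of the weights and of the training error, even if $P(k)$ is unbounded. The rate is explicit, and for $Q=qI$ it depends only on $\sigma/G$.

### B. Q Adaption Law

Process noise added between epochs discounts old linearizations. Process noise added inside an epoch also discounts the patterns just presented. The following law keeps the first kind and reduces the second.

Let $0\preceq\hat Q(k)\preceq\bar qI$ be any proposal. It may be zero, or the maximum likelihood estimate of [1, Theorem 2] with its eigenvalues clipped to $[0,\bar q]$. In epoch $t$, set

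$$Q(k)=\begin{cases}\min\{1,E_t\}\,\hat Q(k), & i<N,\\ qI+\hat Q(k), & i=N.\end{cases} \tag{27}$$

*Notation 6:* $\omega_t'$ is the sum of $\lambda_M(Q(k))$ over the first $N-1$ steps of epoch $t$.

The law (27) satisfies Assumption 1 and gives $\omega_t'\le N\bar qE_t$.

*Theorem 2:* In either case of Theorem 1, suppose also that $\omega_t'\le\kappa E_t$ for a constant $\kappa$. Then there are $C_*>0$ and $\vartheta\in(0,1)$, which may depend on the run, such that for all large $t$

$$E_{t+1}\le C_*t^{3/2}E_t^2,\qquad \|w_t-w_\infty\|\le C_*\vartheta^{2^t}. \tag{28}$$

*Proof:* Work in a small regular ball about $w_\infty$, and let the constants also depend on $\kappa$. Fix a large $t$ with $E=E_t>0$, and put $d=\sqrt t\,E$. Since $E_t$ decays faster than every power of $t$, we have $r_t=aE$ and $d^2\le E$, and $d$ is small.

Lemma 1 gives $z\in Z$ with $\|w_t-z\|\le E/\sigma$. By (19), all weights of the epoch, together with $w_{t+1}$, lie within $Cd$ of $w_t$.

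Let $\tilde J$ and $\tilde F$ be the stacks of $H(k)^T$ and $\ell_k(w_t)$ over the epoch. Then (9) and (13) give

$$\tilde J=J(z)+O(d),\qquad \tilde F=J(z)(w_t-z)+O(d^2). \tag{29}$$

Consider paths over this one epoch, and write the initial point as $w_t+P_t^{1/2}\xi$. The last control affects no measurement, so it vanishes on the cheapest path. Collect the other controls in a vector $\nu$. The stack of $\ell_k(v_k)$ is

$$\tilde F+\tilde JP_t^{1/2}\xi+M\nu,\qquad \|M\|\le\|\tilde J\|\sqrt{\omega_t'},$$

where the bound on the matrix $M$ follows as in Step 2 of Lemma 4. Put

$$S=\tilde JP_t\tilde J^T+MM^T+r_tI,\qquad \varphi=S^{-1}\tilde F.$$

By the normal equations, the cheapest path has $\nu=-M^T\varphi$, and its stack of $\ell_k(v_k)$ equals $r_t\varphi$. This path ends at $w_{t+1}$ by Lemma 3. All its points lie within $\sqrt{\omega_t'}\,\|\nu\|\le C\omega_t'\|\varphi\|$ of that end. Hence (13) gives

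$$E_{t+1}\le C(r_t+\omega_t')\|\varphi\|+Cd^2\le CE\|\varphi\|+CtE^2. \tag{30}$$

To bound $\varphi$, let $\Pi$ be the orthogonal projector onto the range of $J(z)$. For $\psi$ in this range, Lemma 1 and (29) give $\|\tilde J^T\psi\|\ge\sigma\|\psi\|/2$. Thus $\psi^TS\psi\ge q\sigma^2\|\psi\|^2/4$. There is therefore $\varphi^\circ$ in this range with

$$\Pi S\varphi^\circ=\Pi\tilde F,\qquad \|\varphi^\circ\|\le CE.$$

By (29), $\|(I-\Pi)\tilde F\|\le Cd^2$ and $\|(I-\Pi)\tilde J\|\le Cd$. Consequently

$$\begin{aligned}\|\tilde F-S\varphi^\circ\|&=\|(I-\Pi)(\tilde F-\tilde JP_t\tilde J^T\varphi^\circ-MM^T\varphi^\circ)\|\\&\le C(d^2+tdE+\omega_t'E)\le Ct^{3/2}E^2.\end{aligned}$$

Since $\|S^{-1}\|\le1/(aE)$, it follows that $\|\varphi\|\le Ct^{3/2}E$. Substitution in (30) proves the first inequality of (28).

The numbers $\zeta_t=8C_*t^{3/2}E_t$ tend to zero and satisfy $\zeta_{t+1}\le\zeta_t^2$ for large $t$. Hence $\zeta_t\le\vartheta^{2^t}$ eventually, for some $\vartheta\in(0,1)$. Finally,

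$$\|w_t-w_\infty\|\le C\sum_{s\ge t}\sqrt s\,E_s,$$

which gives the second inequality after enlarging $C_*$. ■

The filter thus attains the order per pass of [11] without full column rank and without storing the Jacobians of past patterns. In return, [11] has explicit constants and no factor $t^{3/2}$.

## IV. Sharpness on Benchmark Systems

The next result holds for every realized sequence of noise parameters. It therefore covers laws that change at every step and have full knowledge of the problem.

*Theorem 3:*

1) Let $0<\alpha\le1/2$. Consider a linear neuron with weights $w=(x,y)$ and two patterns,

$$F_1(w)=x+\alpha y,\qquad F_2(w)=x-\alpha y,$$

for which $G=\sqrt2$ and $\sigma=\sqrt2\,\alpha$. Let $Q(k)=P(1)=qI$ and $w(1)=(0,y_0)$ with $y_0>0$. For every sequence $r(k)>0$,

$$\|w_{t+1}\|\ge\left(\frac{1-\alpha}{1+\alpha}\right)^{2t}y_0\ge e^{-5\sigma t/G}\,y_0. \tag{31}$$

2) Let $p=N=1$, $F(w)=e^w-1$, and $0<w_1\le1$. For all sequences $r(k)>0$ and $Q(k)\ge0$, we have $w_{t+1}\ge w_t^2/3$.

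In both systems, the only exact fit is $w=0$, and it is regular.

*Proof:* 1) Fix $k$ and put $v_0=w(1)$. By Lemma 3, $w(k+1)=v_{k+1}=v_k$, where $v_1,\dots,v_{k+1}$ is the unique minimizer of

$$\frac1q\sum_{j=0}^{k}\|v_{j+1}-v_j\|^2+\sum_{j=1}^{k}\frac{F_{i(j)}(v_j)^2}{r(j)}. \tag{32}$$

Here $i(j)$ is the pattern presented at step $j$.

Let $\pi$ be the Euclidean projection onto the wedge $\{|x|\le\alpha y\}=\{F_1\ge0\ge F_2\}$. It fixes $v_0$ and does not increase distances. It also does not increase $|F_1|$ or $|F_2|$. This is clear if $\pi v=v$ or $\pi v=0$. Otherwise, by symmetry, we may suppose that $F_1(\pi v)=0$ and $v=\pi v-s(1,\alpha)$ with $s>0$. Then

$$F_2(v)=F_2(\pi v)-s(1-\alpha^2)\le F_2(\pi v)\le0.$$

Projection therefore does not increase (32). By uniqueness, each $v_j=(x_j,y_j)$ lies in the wedge.

For $1\le j\le k$, stationarity of (32) makes $v_{j+1}-2v_j+v_{j-1}$ a multiple of $(1,\alpha)$ or $(1,-\alpha)$. Hence

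$$y_{j+1}-2y_j+y_{j-1}\le\alpha|x_{j+1}-2x_j+x_{j-1}|\le\alpha^2(y_{j+1}+2y_j+y_{j-1}).$$

With $\lambda=(1+\alpha)/(1-\alpha)$, this reads $y_{j+1}+y_{j-1}\le(\lambda+\lambda^{-1})y_j$, or equivalently

$$\lambda y_j-y_{j-1}\ge\lambda^{-1}(\lambda y_{j+1}-y_j).$$

The right side is nonnegative for $j=k$, because $y_{k+1}=y_k\ge0$. Backward induction gives $y_j\ge y_{j-1}/\lambda$ for $1\le j\le k$, so $y_k\ge\lambda^{-k}y_0$. Now take $k=2t$ and use $\ln\lambda\le2\alpha\ln3<5\alpha/2$.

2) For $0<w_t\le1$, the update subtracts a positive amount that is smaller than the Newton step $F(w_t)/F'(w_t)=1-e^{-w_t}$. Therefore

$$w_t>w_{t+1}>w_t-1+e^{-w_t}\ge w_t^2/3.\qquad■$$

## V. Case Study of a Globally Convergent Network

For some nonlinear RNNs, the hypotheses can be verified on the whole weight space. Consider

$$x(i)=\phi\big(W_0x(i-1)+Wu(i)\big), \tag{33}$$

where the recurrent matrix $W_0$ is arbitrary and fixed, and the input matrix $W$ is trained. The activation $\phi$ acts componentwise and is twice continuously differentiable. Its first two derivatives are bounded, and $\inf\phi'>0$. An example is $\phi(s)=\tanh s+s/10$.

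*Corollary 2:* Let $\Gamma$ have full row rank, and let the inputs $u(1),\dots,u(N)$ be linearly independent. Train (33) by (4)–(8) and (16) under Assumption 1. Then, for all targets and all initial weights, the weights converge to an exact fit at the rate (17). With the law (27), they satisfy (28).

*Proof:* The weight space is smooth by Lemma 2. Let $\psi=(\psi_1,\dots,\psi_N)$ be any output perturbation. Put $\xi_0=0$ and $\xi_i=\Gamma^T(\Gamma\Gamma^T)^{-1}\psi_i$, and let $\Phi_i$ be the diagonal matrix of activation slopes at pattern $i$. The equations

$$W'u(i)=\Phi_i^{-1}\xi_i-W_0\xi_{i-1},\qquad 1\le i\le N,$$

have a solution $W'$ whose vectorization $w'$ satisfies $\|w'\|\le C_0\|\psi\|$, with $C_0$ independent of $W$. Differentiating (33) shows that $Jw'=\psi$. Hence $\|\psi\|^2\le C_0\|J^T\psi\|\,\|\psi\|$, and (3) holds everywhere with $\sigma=1/C_0$. Theorems 1 and 2 now apply. ■

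## VI. Discussion and Conclusion

Near regular exact fits, the results answer the question of [1] about the interaction of the two noise parameters. With constant isotropic $Q$, adapting $R$ gives a geometric rate whose best worst-case exponent per epoch lies between $\sigma/(40G)$ and $5\sigma/G$, for $\sigma/G\le1/2$. Adapting $R$ alone cannot guarantee more. When the process noise inside an epoch shrinks with the training error, the same $R$ law gives order two, and no choice of the two parameters guarantees a higher order.

The results have several limits.

1) They concern the law (16) with the state correction (8) or exact evaluation. They do not establish convergence of the particular law proposed in [1].

2) The rates require an exact fit, as does the model in [1, (10)]. For data that cannot be fitted, Corollary 1 gives only a stationary accumulation point of a bounded run.

3) For a general RNN started far from an exact fit, unbounded weights and nonoptimal stationary points are not excluded.

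4) The rates are asymptotic. The cautious branch of (16) may be slow, and no numerical experiments are reported.

5) Assumption 1 excludes $Q=0$.

Bounds on the initial transient and an extension to noisy targets remain open.

## Appendix

*Proof of Lemma 2:* Let $w^1,\dots,w^i$ be the weights at the first $i$ steps of an epoch, with $w^1\in\Omega$ and $\delta=\max_j\|w^j-w^1\|\le1$. Write $x'(j;w)=\partial x(j;w)/\partial w$.

If $\Omega$ is bounded, all quantities in (7) and (8) up to step $i$ are continuous functions of these weights on a compact set. The first and second derivatives of each $f_j$ are thus bounded on a ball containing all relevant arguments. In the second case of the lemma, they are bounded by hypothesis. In both cases, the chain rule gives uniform bounds on $X$ and on the first two derivatives of $x(j;\cdot)$. This proves the conditions on $J$.

Let $\tilde x_{j-1}$ and $X_{j-1}$ be the values entering step $j$. We claim that, for $j\le i$,

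$$\tilde x_{j-1}=x(j-1;w^j)+O(\delta^2),\qquad X_{j-1}=x'(j-1;w^j)+O(\delta). \tag{A1}$$

This is exact for $j=1$. If it holds for $j$, then (7) gives

$$\hat x_j=x(j;w^j)+O(\delta^2),\qquad X_j=x'(j;w^j)+O(\delta). \tag{A2}$$

For $j<i$, we have $\|w^{j+1}-w^j\|\le2\delta$. Then (8), (A2), and Taylor's formula give

$$\tilde x_j=x(j;w^j)+x'(j;w^j)(w^{j+1}-w^j)+O(\delta^2)=x(j;w^{j+1})+O(\delta^2).$$

Also $X_j=x'(j;w^{j+1})+O(\delta)$, so (A1) holds for $j+1$. Multiplying (A2) at $j=i$ by $\Gamma$ gives (9). ■
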